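\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage[onehalfspacing]{setspace}

\def\d{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\var}{\mathrm{Var}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\renewcommand{\epsilon}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Jensen gaps and the decomposition over many sources}
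\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The decomposition principle splits a Jensen gap $\E[f(X)]-f(\E[X])$ into a between-group term and a within-group term. When $X$ is driven by $n$ independent sources, these splittings have a unique common refinement into main effects and interactions, which for the variance is the classical analysis of variance. We determine how fast the terms of this refinement can grow with $n$. For a continuous non-affine generator on a compact convex domain, the largest interaction of order $n$ has exponential growth rate $\max_\theta(\cos^k\theta-\cos k\theta)$ if $f$ is a polynomial of degree $k$, and the maximal rate $2$ otherwise. The possible rates are therefore $1,2/\sqrt3,9/7,\dots$ and $2$. For the sum of the absolute values of all terms, they are $1,\sqrt2,5/3,\dots$ and $3$. The upper bounds come from a sharp multilinear inequality. The lower bounds do not need the Jensen-gap form: a continuous law-invariant functional whose rate is below that of degree $k\ge3$ is a function of the moments of order less than $k$. Among continuous law-invariant functionals of real random variables that are also location invariant and homogeneous, the upper growth rate is submaximal exactly for polynomials in the central moments. In particular, it is maximal for the standard deviation and for every continuous law-invariant coherent risk measure other than the mean.

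\medskip\noindent\textbf{Keywords}: Jensen gap, decomposition principle, analysis of variance, interactions, measures of variability
\end{abstract}

\section{Introduction}

Let $f$ be a real function on a convex set $\D$. The \emph{Jensen gap} with generator $f$ assigns to a $\D$-valued random variable $X$ the number
\begin{equation}\label{eq:gap}
J_f(X)=\E[f(X)]-f(\E[X]).
\end{equation}
The variance, the excess growth rate of a portfolio, the mean log deviation of incomes and the mutual information all have this form. \citet{HW26} showed that, on simple real random variables, Jensen gaps are exactly the law-invariant functionals that obey the \emph{decomposition principle}
\begin{equation}\label{eq:DP}
\rho(X)=\rho(\E[X\mid\G])+\E[\rho(X\mid\G)]
\end{equation}
for all binary $\sigma$-algebras $\G$. The first term is the variability explained by $\G$, and the second is the variability left over.

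Applications rarely involve a single explanatory factor. A portfolio loss depends on several risk drivers, and the output of a simulation depends on many inputs. Represent these by independent $\sigma$-algebras $\G_1,\dots,\G_n$, which we call \emph{sources}. Each set $S$ of sources generates a $\sigma$-algebra $\G_S$ and hence its own version of \eqref{eq:DP}. There is exactly one way to refine all these versions at once, because there is exactly one family of numbers $\rho_T(X)$ with
\begin{equation}\label{eq:refine}
\rho(\E[X\mid\G_S])=\sum_{T\subseteq S}\rho_T(X)\qquad\text{for all }S\subseteq\{1,\dots,n\}.
\end{equation}
The number $\rho_T(X)$ is the \emph{interaction} of the sources in $T$.

For the variance, \eqref{eq:refine} is the analysis of variance \citep{Hoeffding48,ES81}. Its terms are nonnegative and add up to at most $\var(X)$, however large $n$ is, so they can be read as shares of the total \citep{Sobol93}. Interactions are formed in the same way for mutual information \citep{McGill54} and for score-based sensitivity measures \citep{FP23}, and there they can be negative. A negative sign would do little harm if the terms stayed comparable to the quantity being decomposed. This leads to the question of this paper: for which law-invariant functionals do the interactions stay under control as sources are added, and how fast do they grow for the others?

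The closest works are those of \citet{ODC14}, who introduced the indices \eqref{eq:refine} for the generators $x^k$, and \citet{DaVeiga21}, who obtained an analysis of variance for kernel indices. The latter indices, in their mean discrepancy form, are Jensen gaps with quadratic generators. To our knowledge, the growth rate of the interactions was not known for any generator that is not quadratic.

We determine this rate for every continuous generator on a compact convex set. For a polynomial of degree $k\ge2$, the largest interaction of order $n$ is within constant factors of $\gamma_k(0)^n$. The largest sum of absolute values of the interactions is within constant factors of $\gamma_k(1)^n$. Here
\begin{equation}\label{eq:gamma}
\gamma_k(w)=\max_{\theta\in\R}\big\{(1+w)\cos^k\theta-\cos k\theta\big\}.
\end{equation}
Every non-polynomial generator has the rate that is obtained by simply counting terms.
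\begin{center}
\begin{tabular}{l|ccccc}
degree of $f$&$2$&$3$&$4$&$\dots$&not a polynomial\\\hline
interaction of order $n$&$1$&$2/\sqrt3$&$9/7$&$\dots$&$2$\\
sum of absolute values&$1$&$\sqrt2$&$5/3$&$\dots$&$3$
\end{tabular}
\end{center}
Thus all Jensen gaps decompose equally well over one source, but over many sources every non-quadratic one suffers exponentially large cancellations in the worst case.

We then drop the Jensen-gap form. The rate for degree $k\ge 3$ remains a lower bound for every continuous law-invariant functional that is not determined by the moments of order less than $k$. Hence a rate below $2/\sqrt3$ in the first row already forces a mean--variance functional, with no assumption on signs or convexity. For location-invariant homogeneous functionals, we identify exactly those whose upper rate is submaximal.

Section~\ref{s:inter} defines the interactions and states the sharp inequality behind the upper bounds. Section~\ref{s:jensen} treats Jensen gaps, Section~\ref{s:general} treats general law-invariant functionals, and Section~\ref{s:homog} treats homogeneous ones. Section~\ref{s:conclu} collects the questions that remain. All proofs are in the appendices.

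\textbf{Related technical results.}
The subadditivity theorem of \citet{LO00} says that interactions of two sources are nonnegative when $f''>0$ and $1/f''$ is concave. It gives no such information at higher orders. \citet{Mattner99} characterized cumulants by additivity for independent sums. His conclusion resembles ours, but his hypothesis is an identity and ours is a growth bound. Our upper bound uses the known fact that factorizations of multilinear forms through Hilbert spaces, in the sense of \citet{CS87}, are stable under tensor products. A related multiplicativity underlies the parallel repetition theorem of \citet{CSUU08}. The new ingredient is an explicit factorization whose norm is attained by scalar random variables. The step from a norm bound to analyticity in Section~\ref{s:homog} is in the spirit of \citet{HKKR59}.

\textbf{Notation.}
The probability space $(\Omega,\mathcal F,\p)$ is atomless unless stated otherwise. The set $\D\subseteq\R^d$ is compact and convex with nonempty interior, and $\X(\D)$ is the set of $\D$-valued random vectors. The set $\mathcal M(\D)$ of their laws carries the weak topology. For a law-invariant $\rho$, we write $\rho(X)=\tilde\rho(\mu_X)$, where $\mu_X$ is the law of $X$. The moments of order $j$ are the expectations of the monomials of total degree $j$. We write $[n]=\{1,\dots,n\}$ and $\mu(g)=\int g\,\d\mu$, and we set $0^0=1$. Finally, $\epsilon_1,\dots,\epsilon_n$ denote independent fair signs.

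\section{Interactions and their properties}\label{s:inter}

\subsection{Definition of interactions}

The M\"obius transform of a function $v$ on the subsets of $[n]$ is
\[
\hat v(T)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}v(S).
\]
It is the unique function with $v(S)=\sum_{T\subseteq S}\hat v(T)$ for all $S$.

\begin{definition}\label{def:inter}
Let $\rho:\X(\D)\to\R$ and $X\in\X(\D)$, and let $\G_1,\dots,\G_n$ be independent sub-$\sigma$-algebras. The \emph{interaction} of $T\subseteq[n]$ is $\rho_T(X)=\hat v(T)$, where $v(S)=\rho(\E[X\mid\G_S])$. For $w\in[0,1]$, put
\[
I_{n,w}(\rho)=\sup\sum_{\emptyset\ne T\subseteq[n]}w^{n-|T|}\,|\rho_T(X)|,
\]
where the supremum is over all such $X$ and $\G_1,\dots,\G_n$.
\end{definition}

The parameter $w$ lets us treat two quantities together: $I_{n,0}(\rho)$ is the largest interaction of order $n$, and $I_{n,1}(\rho)$ is the largest total absolute interaction. For bounded $\rho$, the interactions have a bounded sum by \eqref{eq:refine}. Hence the largest total of the negative interactions has size $I_{n,1}(\rho)/2+O(1)$. Counting terms gives
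\begin{equation}\label{eq:trivial}
I_{n,w}(\rho)\le(2+w)^n\sup|\rho|,
\end{equation}
and we call $2+w$ the \emph{maximal rate}. We use two properties of $\rho$ throughout.
\begin{enumerate}
\item[(LI)] Law invariance: $\rho(X)$ depends only on the law of $X$.
\item[(CC)] Compact continuity: $\rho(X_j)\to\rho(X)$ whenever $X_j\to X$ a.s.\ and the sequence is uniformly bounded.
\end{enumerate}
On $\X(\D)$, they together say that $\tilde\rho$ is continuous on $\mathcal M(\D)$.

\begin{remark}
Without independence, even the variance has interactions of size $2^{n-o(n)}$. Indeed, let the sources be the shares of a fair sign $X$ in the scheme of \citet{Shamir79} with threshold $m=\lceil n/2\rceil$. The explained variance is $1$ if $|S|\ge m$ and $0$ otherwise, so the top interaction has modulus $\binom{n-1}{m-1}$. A maximal rate therefore means that independence brings no gain on the exponential scale.
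\end{remark}

\subsection{A sharp inequality for moments}

Our first main result bounds the interactions of a moment of order $k$. It holds on any probability space, and its constant is exact for every $n$.

\begin{theorem}\label{thm:moment}
Let $k\ge2$ and $w\in[0,1]$. Let $\G_1,\dots,\G_n$ be independent, let $X_1,\dots,X_k\in L^k$ be complex-valued, and put
\[
v(S)=\E\Big[\prod_{j=1}^k\E[X_j\mid\G_S]\Big].
\]
Then
\begin{equation}\label{eq:main}
\sum_{T\subseteq[n]}w^{n-|T|}\,|\hat v(T)|\le\gamma_k(w)^n\prod_{j=1}^k\|X_j\|_k .
\end{equation}
Equality holds if $\G_i=\sigma(\epsilon_i)$ and $X_1=\dots=X_k=e^{\ii\theta(\epsilon_1+\dots+\epsilon_n)}$, where $\theta$ is a maximizer in \eqref{eq:gamma}.
\end{theorem}

The case $k=2$ expresses the orthogonality of the Hoeffding decomposition. For $k\ge3$ this orthogonality is lost, and \ref{app:A} replaces it by a chain of quadratic forms on $\C^2$. Direct maximization gives
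\[
\gamma_2(w)=1,\qquad\gamma_3(w)=\frac2{\sqrt{3-w}},\qquad\gamma_4(w)=\frac{9+w}{7-w}.
\]
The next proposition describes the remaining constants.

\begin{proposition}\label{prop:gamma}
Let $k\ge2$ and $w\in[0,1]$. The maximum in \eqref{eq:gamma} is attained in $(0,\pi/k]$, and $\gamma_k(w)<\gamma_{k+1}(w)$. Moreover,
\[
2+w-\frac{\pi^2}{k}\le1+(1+w)\cos^k\frac\pi k\le\gamma_k(w)\le2+w-\frac1{2k}.
\]
\end{proposition}

\section{Characterization of the growth rates of Jensen gaps}\label{s:jensen}

The extremal variables in Theorem~\ref{thm:moment} are complex, but their real parts lose only a constant factor. Together with the lower bound of the next section, this determines the growth rate for every continuous generator.

\begin{theorem}\label{thm:jensen}
Let $f:\D\to\R$ be continuous and not affine, and let $w\in[0,1]$.
\begin{enumerate}[label=(\roman*)]
\item If $f$ is a polynomial of degree $k$, then there is $C>0$ such that
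\[
C^{-1}\gamma_k(w)^n\le I_{n,w}(J_f)\le C\gamma_k(w)^n\qquad\text{for all }n\ge1.
\]
\item If $f$ is not a polynomial, then $\lim_{n\to\infty}I_{n,w}(J_f)^{1/n}=2+w$.
\end{enumerate}
\end{theorem}

The results of this section are proved in \ref{app:B}. The rate does not depend on the dimension, on the shape of $\D$, or on whether $f$ is convex. By Proposition~\ref{prop:gamma}, it determines the degree of $f$. In particular, it singles out the variance among the functionals of \citet{HW26}. As in that paper, (BD) denotes \eqref{eq:DP} for binary $\sigma$-algebras, and (N) denotes $\rho\ge0$.

\begin{corollary}\label{cor:var}
Let $\D$ be a compact interval and $w\in[0,1]$. If $\rho:\X(\D)\to\R$ satisfies (LI), (BD), (N) and (CC), then the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\sup_nI_{n,w}(\rho)<\infty$;
\item $\liminf_{n\to\infty}\gamma_3(w)^{-n}I_{n,w}(\rho)=0$;
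\item $\rho=a\var$ for some $a\ge0$.
\end{enumerate}
\end{corollary}

The scaling-invariant generators found by \citet{HW26} are the logarithm, $x\log x$ and the powers. For those that are not polynomials, we can also identify the order of the correction to the maximal rate.

\begin{proposition}\label{prop:special}
Let $\D\subset(0,\infty)$ be a compact interval and $w\in[0,1]$. Let $f(x)$ be $\log x$, $x\log x$, or $x^\alpha$ with $\alpha\notin\{0,1,2,\dots\}$. There are $C_1,C_2>0$ such that, for all large $n$,
\[
(2+w)^ne^{-C_1\sqrt n}\le I_{n,w}(J_f)\le(2+w)^ne^{-C_2\sqrt n}.
\]
The lower bound also holds for $\D=[-1,1]$ and $f(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)$. All the lower bounds hold with $\G_i=\sigma(\epsilon_i)$.
\end{proposition}

For the last generator and a $\{-1,1\}$-valued $Y$, the number $J_f(\E[Y\mid\G_S])$ is the mutual information between $Y$ and $\G_S$. Hence the interaction information of a single bit with $n$ independent fair coins can have modulus $2^{n-O(\sqrt n)}$, although every mutual information involved is at most $\log2$.

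\section{Extensions to general law-invariant functionals}\label{s:general}

Definition~\ref{def:inter} does not require the decomposition principle. One might hope that some functional outside the class of Jensen gaps is sensitive to tails or skewness and still has moderate interactions. The next theorem rules this out.

\begin{theorem}\label{thm:general}
Let $k\ge3$ and $w\in[0,1]$. Let $\rho:\X(\D)\to\R$ satisfy (LI), with $\tilde\rho$ bounded and Borel measurable. Suppose that $\tilde\rho$ is continuous at two laws $\mu_0$ and $\mu_1$ with the same moments of order less than $k$, and that $\tilde\rho(\mu_0)\ne\tilde\rho(\mu_1)$. Then
\[
\liminf_{n\to\infty}I_{n,w}(\rho)^{1/n}\ge\gamma_k(w).
\]
In particular, if $\rho$ satisfies (LI) and (CC), and $r=\liminf_nI_{n,w}(\rho)^{1/n}$, then:
\begin{enumerate}[label=(\roman*)]
\item $r<2/\sqrt{3-w}$ implies that $\rho$ is a function of the mean and the covariance matrix;
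\item $r<2+w$ implies that $\rho$ is a function of finitely many moments.
\end{enumerate}
\end{theorem}

\ref{app:C} contains the proof. By Theorem~\ref{thm:jensen}, none of the thresholds can be raised. Continuity is required at only two laws so that quantiles are covered.

\begin{example}\label{ex:risk}
Let $\mu_0$ be uniform on $\D=[-1,1]$, and let $\psi$ be bounded, measurable and not a.e.\ equal to a polynomial. Fix $k\ge3$, and let $h$ be $\psi$ minus its projection in $L^2(\mu_0)$ onto the polynomials of degree less than $k$. For small $t>0$, the law $\mu_1=(1-th)\mu_0$ has a positive density and the same moments of order less than $k$ as $\mu_0$, while $\mu_1(\psi)<\mu_0(\psi)$.

Let $q$ be the quantile of $\mu_0$ at level $\beta\in(0,1)$. Taking for $\psi$ the indicator of $[-1,q]$ shows that the Value-at-Risk at level $\beta$ differs on $\mu_0$ and $\mu_1$. The choice $\psi(x)=(x-q)^+$ does the same for the Expected Shortfall $\min_m\{m+\E[(X-m)^+]/(1-\beta)\}$. The choices $e^x$ and $|x|$ handle the entropic risk measure and the mean absolute deviation. As $k$ is arbitrary, $I_{n,w}(\rho)^{1/n}\to2+w$ for all four functionals.
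\end{example}

\begin{remark}
If $\D$ is a simplex and $X$ is the indicator vector of an output with finitely many values, then $\E[X\mid\G_S]$ is the conditional law of that output. Theorem~\ref{thm:general} therefore also applies to sensitivity indices built from the whole conditional law.
\end{remark}

\section{Identifying homogeneous functionals with submaximal growth}\label{s:homog}

Theorem~\ref{thm:general} says nothing about the standard deviation, and only part of the truth about other nonlinear functions of moments. We now characterize submaximal growth under two conditions that are common for measures of variability \citep{RUZ06,BFWW22}. For $\rho:L^\infty\to\R$, they read as follows.
\begin{enumerate}
\item[(LocI)] Location invariance: $\rho(X+c)=\rho(X)$ for all $X\in L^\infty$ and $c\in\R$.
\item[(HDA)] Homogeneity of degree $\alpha$: $\rho(cX)=c^\alpha\rho(X)$ for all $X\in L^\infty$ and $c>0$.
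\end{enumerate}
We compute $I_{n,w}(\rho)$ on $\D=[-1,1]$. Another compact interval would change it only by a constant factor.

\begin{theorem}\label{thm:homog}
Let $w\in[0,1]$, and let $\rho:L^\infty\to\R$ satisfy (LI), (CC), (LocI) and (HDA) with $\alpha>0$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\limsup_{n\to\infty}I_{n,w}(\rho)^{1/n}<2+w$;
\item $\rho$ is a polynomial in finitely many central moments.
\end{enumerate}
If they hold and $\rho\ne0$, then $\alpha\in\{2,3,\dots\}$ and $I_{n,w}(\rho)=O(\gamma_\alpha(w)^n)$.
\end{theorem}

The proof in \ref{app:D} shows that submaximal growth forces analyticity along certain mean-preserving spreads. The degree $\alpha=1$ is excluded by the theorem. A coherent risk measure \citep{ADEH99}, written for losses, becomes location invariant when the mean is subtracted, and this does not change $I_{n,w}$. We obtain the following consequence.

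\begin{corollary}\label{cor:coherent}
Let $\rho:L^\infty\to\R$ satisfy (LI) and (CC). If $\rho$ is a nonzero deviation measure, or a coherent risk measure other than the mean, then $\limsup_nI_{n,w}(\rho)^{1/n}=2+w$ for every $w\in[0,1]$.
\end{corollary}

Thus the variance has bounded interactions, while its square root has the largest possible upper rate.

\section{Conclusion}\label{s:conclu}

The decomposition principle does not distinguish between generators, but its refinement over many independent sources does. For continuous generators on compact convex sets, the growth rate of the interactions depends only on the degree, and it is given by \eqref{eq:gamma}. The same numbers are the sharp thresholds below which a continuous law-invariant functional must be a function of moments.

Two questions are left open. We have only bounds on the rate for nonlinear polynomials in the moments, such as the squared third central moment. Also, Theorem~\ref{thm:homog} and Corollary~\ref{cor:coherent} concern upper limits. For a functional such as the standard deviation, we have not shown that the limit exists.

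\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\providecommand{\theHequation}{}
\renewcommand{\theHequation}{S.\arabic{equation}}

\section{Proofs of results in Section~\ref{s:inter}}\label{app:A}

In all appendices, $\lambda=1+w\in[1,2]$.

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
For the variables in the last assertion, with any $\theta$ and $c=\cos\theta$, we have $v(S)=c^{k(n-|S|)}(\cos k\theta)^{|S|}$. Hence
\begin{equation}\label{eq:example}
\sum_Tw^{n-|T|}|\hat v(T)|=\big(w|c|^k+|c^k-\cos k\theta|\big)^n\ge|\lambda c^k-\cos k\theta|^n.
\end{equation}
So the last assertion follows from \eqref{eq:main}.

If $k=2$, then $\hat v(T)=\E[X_{1,T}X_{2,T}]$, where the $X_{j,T}$ are the orthogonal Hoeffding components of $\E[X_j\mid\G_{[n]}]$. The Cauchy--Schwarz inequality then gives \eqref{eq:main}. From now on, $k\ge3$.

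\emph{Step 1: a chain of quadratic forms.}
The function $\sin k\theta-\lambda\sin\theta\cos^{k-1}\theta$ is positive for small $\theta>0$ and negative at $\pi/k$. Fix a zero $\theta\in(0,\pi/k)$, and put $c=\cos\theta$ and $s_j=\sin j\theta$. Then $s_1,\dots,s_k>0$, $s_k=\lambda s_1c^{k-1}$ and $s_{j+1}+s_{j-1}=2cs_j$. Put
\[
\gamma=\lambda c^k-\cos k\theta=\frac{cs_k-s_1\cos k\theta}{s_1}=\frac{s_{k-1}}{s_1}.
\]
We prove \eqref{eq:main} with $\gamma$ in place of $\gamma_k(w)$, which suffices because $\gamma\le\gamma_k(w)$. For $2\le j\le k$, let
\[
a_j=\frac{s_{k-j+1}}{s_{j-1}},\qquad b_j=\frac{s_1s_k}{s_{j-1}s_j},\qquad\tau_j=\frac{s_j}{s_1c^{j-1}}.
\]
For $2\le j\le k-1$, define a positive definite Hermitian form on $\C^2$ by
\[
Q_j(x,y)=a_{j+1}|x|^2+b_j|x-\tau_jy|^2.
\]
The identity $s_{k-j+1}s_j-s_{k-j}s_{j-1}=s_1s_k$ gives $a_j=a_{j+1}+b_j$. Since $a_2=\gamma$ and $\tau_2=2$, we get
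\begin{equation}\label{eq:Q1}
Q_j(1,0)=a_j,\qquad Q_2(1,1)=Q_2(1,0)=\gamma.
\end{equation}

Let $2\le j\le k-2$, and put $r=b_{j+1}/b_j=s_{j-1}/s_{j+1}$ and $t=\tau_{j+1}/\tau_j=2/(1+r)$. Then $(1-t)^2+rt^2=1$, so the Cauchy--Schwarz inequality yields
\[
|x-\tau_{j+1}y|^2=|(1-t)x+t(x-\tau_jy)|^2\le|x|^2+r^{-1}|x-\tau_jy|^2.
\]
Multiplying by $b_{j+1}$ and adding $a_{j+2}|x|^2$ shows that
\begin{equation}\label{eq:Q2}
Q_{j+1}\le Q_j,\qquad2\le j\le k-2.
\end{equation}

Finally, let $p=s_k/(s_k+s_{k-2})\in(0,1)$. Then $\gamma a_k=1$, $\gamma b_{k-1}=p/(1-p)$ and $\tau_{k-1}=\lambda/(2p)$. With $z=\lambda y/2$, this gives
\begin{equation}\label{eq:Q3}
\gamma Q_{k-1}(x,y)=|x|^2+\frac p{1-p}\Big|x-\frac zp\Big|^2=\frac{|x-z|^2}{1-p}+\frac{|z|^2}p.
\end{equation}

\emph{Step 2: one source.}
Let $H$ be the complex $L^2$ space of a finite probability space, and let $H^0$ be its subspace of centered functions. For $2\le j\le k-1$, let $H_j=H\times H$, with squared norm
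\begin{equation}\label{eq:split}
\E[Q_j(x,y)]=Q_j(\E x,\E y)+\E[Q_j(x-\E x,y-\E y)]\ge Q_j(\E x,\E y)+a_{j+1}\|x-\E x\|_2^2.
\end{equation}
Define $W_1:H\to H_2$ by $W_1x=(x,\E x)$. By \eqref{eq:Q1}, it has norm $\sqrt\gamma$. For $2\le j\le k-2$, define $W_j:H_j\to H_{j+1}$ by $W_j(x,y)=(x,\E y)$. The squared norm of the image is $Q_{j+1}(\E x,\E y)+a_{j+1}\|x-\E x\|_2^2$. Hence $W_j$ is a contraction by \eqref{eq:Q2} and \eqref{eq:split}.

Let $K=K_1\oplus K_0$, where $K_1=H^0\oplus\C^2$ and $K_0=\C$, and let $\Pi_1,\Pi_0$ be the corresponding orthogonal projections. Put $\omega=2/\lambda-1\in[0,1]$. Writing $z=\lambda\E y/2$, define $A:H_{k-1}\to K$ and $B:K\to H$ by
\begin{align*}
A(x,y)&=\Big(x-\E x,\ \frac{\E x-z}{\sqrt{1-p}},\ \sqrt{\frac\omega p}\,z\ ;\ \sqrt{\frac{1-\omega}p}\,z\Big),\\
B(x_0,t_1,t_2\,;t_3)&=x_0+\sqrt{1-p}\,t_1-\sqrt{\omega p}\,t_2+\sqrt{(1-\omega)p}\,t_3.
\end{align*}
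By \eqref{eq:Q3}, \eqref{eq:split} and $\gamma a_k=1$, we have $\|A\|\le\sqrt\gamma$. Also $\|B\|\le1$, because constants are orthogonal to $H^0$ and the three coefficients form a unit vector. Moreover,
\[
B\Pi_1A(x,y)=x-\E y,\qquad B\Pi_0A(x,y)=w\,\E y.
\]
Let $g_1,\dots,g_k\in H$, and let functions act on $H_j$ by multiplying both coordinates. Then
\begin{equation}\label{eq:one}
\E\big[g_k\,B\Pi_\iota A\,g_{k-1}W_{k-2}\cdots g_2W_1g_1\big]=
\begin{cases}
\E[g_1\cdots g_k]-\prod_j\E g_j,&\iota=1,\\
w\prod_j\E g_j,&\iota=0.
\end{cases}
\end{equation}
Indeed, the vector to which $A$ is applied is $(g_1\cdots g_{k-1},\,g_{k-1}\prod_{j\le k-2}\E g_j)$.

\emph{Step 3: several sources.}
Suppose first that the $\G_i$ are finite and the $X_j$ are $\G_{[n]}$-measurable. We may then work on a finite product space. Carry out Step 2 on each factor, and denote tensor products over the $n$ factors by bold letters. Let $\mathbf\Pi_T$ have the factor $\Pi_1$ for $i\in T$ and $\Pi_0$ for $i\notin T$. These are mutually orthogonal projections. We claim that
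\[
w^{n-|T|}\hat v(T)=\E\big[X_k\,\mathbf B\mathbf\Pi_T\mathbf A\,X_{k-1}\mathbf W_{k-2}\cdots X_2\mathbf W_1X_1\big].
\]
If every $X_j$ is a product of functions of single coordinates, both sides factor, and the claim is \eqref{eq:one}. The general case follows by multilinearity.

The tensor product of the spaces $H_j$ is the $L^2$ space of functions with values in the fixed Hilbert space $(\C^2,Q_j)^{\otimes n}$. Multiplication by $X_j$ has norm $\|X_j\|_\infty$ on this space. For complex numbers $\sigma_T$ of modulus one, $\sum_T\sigma_T\mathbf\Pi_T$ is unitary. Therefore
\[
\Big|\sum_T\sigma_Tw^{n-|T|}\hat v(T)\Big|\le\gamma^n\|X_1\|_2\|X_k\|_2\prod_{j=2}^{k-1}\|X_j\|_\infty.
\]
For fixed $(\sigma_T)$, the sum on the left is a symmetric $k$-linear form, so the two $L^2$ norms may be placed on any two arguments. By the multilinear Riesz--Thorin theorem \citep[Section~4.4]{BL76}, the norm of a complex multilinear form on $L^{p_1}\times\dots\times L^{p_k}$ is log-convex in $(1/p_1,\dots,1/p_k)$. The average of these vectors over all placements is $(1/k,\dots,1/k)$. Hence the form is bounded by $\gamma^n\prod_j\|X_j\|_k$, and a suitable choice of $(\sigma_T)$ gives \eqref{eq:main}.

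In general, first replace $X_j$ by $\E[X_j\mid\G_{[n]}]$. Then approximate it in $L^k$ by variables that are measurable with respect to $\G'_{[n]}$, for finite $\G_i'\subseteq\G_i$. By independence, conditioning such a variable on $\G_S$ or on $\G_S'$ gives the same result. Both sides of \eqref{eq:main} are continuous in $L^k$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gamma}]
For $k=2$, the maximum is attained at $\pi/2$. For $k\ge3$, we proved \eqref{eq:main} with the constant $\gamma$ of Step 1. By \eqref{eq:example}, this forces $\gamma=\gamma_k(w)$, so the angle of Step 1 is a maximizer.

Write a maximizer as $\theta=\tau/k$ with $\tau\in(0,\pi]$. Since $\log\cos$ is strictly concave on $[0,\pi/2)$ and vanishes at $0$, we have $\cos^{k+1}(\tau/(k+1))>\cos^k(\tau/k)$. This gives $\gamma_{k+1}(w)>\gamma_k(w)$.

The lower bounds follow by taking $\theta=\pi/k$ and using Bernoulli's inequality. For the upper bound, if $\tau\le\pi/2$, then $\gamma_k(w)\le\lambda$. Otherwise, $\cos^k(\tau/k)\le e^{-\tau^2/(2k)}\le e^{-1/k}\le1-1/(2k)$.
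\end{proof}

\section{Proofs of results in Section~\ref{s:jensen}}\label{app:B}

All our lower bounds use the linear functional
\begin{equation}\label{eq:L}
L_nv=\sum_{S\subseteq[n]}(-1)^{|S|}\lambda^{n-|S|}v(S)=\sum_{T\subseteq[n]}(-1)^{|T|}w^{n-|T|}\hat v(T).
\end{equation}
For angles $\theta,\varphi$ and $c=\cos\theta$, define
\[
Y_{S,\varphi}=\E\Big[\cos\Big(\varphi+\theta\sum_{i=1}^n\epsilon_i\Big)\Bigm|\epsilon_i,\ i\in S\Big]=c^{n-|S|}\cos\Big(\varphi+\theta\sum_{i\in S}\epsilon_i\Big).
\]
For a continuous $g$ on $[-1,1]$, let $g_k(r)=\frac1{2\pi}\int_0^{2\pi}g(r\cos\varphi)e^{-\ii k\varphi}\,\d\varphi$. A shift of $\varphi$ gives
\begin{equation}\label{eq:fourier}
\frac1{2\pi}\int_0^{2\pi}\E[g(Y_{S,\varphi})]e^{-\ii k\varphi}\,\d\varphi=g_k(c^{n-|S|})(\cos k\theta)^{|S|}.
\end{equation}
If $g(t)=\sum_ja_jt^j$ with $\sum_j|a_j|<\infty$, then
\begin{equation}\label{eq:coef}
g_k(r)=\sum_{j\ge k}\beta_{jk}a_jr^j,\qquad\text{where }\beta_{jk}\ge0\text{ and }\beta_{kk}=2^{-k}.
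\end{equation}

Now let $x_0\pm u\in\D$ and $g(t)=f(x_0+tu)$. Take $X=x_0+Y_{[n],\varphi}u$ and $\G_i=\sigma(\epsilon_i)$. The set function
\[
v_\varphi(S)=J_f(\E[X\mid\G_S])=\E[g(Y_{S,\varphi})]-g(Y_{\emptyset,\varphi})
\]
vanishes at $\emptyset$, so $|L_nv_\varphi|\le I_{n,w}(J_f)$. Integrating against $e^{-\ii k\varphi}$ yields
\begin{equation}\label{eq:lower}
I_{n,w}(J_f)\ge\Big|\sum_S\lambda^{n-|S|}(-\cos k\theta)^{|S|}g_k(c^{n-|S|})-w^ng_k(c^n)\Big|.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:jensen}]
(i) The term $f(\E[X])$ and the affine part of $f$ do not affect the interactions of nonempty sets. Every other monomial is a product of at most $k$ bounded coordinates of $X$. Theorem~\ref{thm:moment} and Proposition~\ref{prop:gamma} give the upper bound.

For the lower bound, choose $x_0$ and $u$ so that $g$ has degree $k$. Let $\theta\in(0,\pi/k]$ be a maximizer in \eqref{eq:gamma}. By \eqref{eq:coef} and \eqref{eq:lower},
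\[
I_{n,w}(J_f)\ge2^{-k}|a_k|\big(\gamma_k(w)^n-(wc^k)^n\big).
\]
This suffices because $0\le wc^k<1\le\gamma_k(w)$.

(ii) Fix $k\ge3$. By the Hahn--Banach theorem, some signed measure on $\D$ annihilates the polynomials of degree less than $k$ but not $f$. Its positive and negative parts have equal mass. After normalization, they are laws with the same moments of order less than $k$ and different Jensen gaps. Theorem~\ref{thm:general}, whose proof does not use the present theorem, gives $\liminf_nI_{n,w}(J_f)^{1/n}\ge\gamma_k(w)$. Let $k\to\infty$, and use Proposition~\ref{prop:gamma} and \eqref{eq:trivial}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:var}]
By \citet[Theorem~2]{HW26}, conditions (LI), (BD) and (N) give a convex $f:\D\to\R$ with $\rho=J_f$ on simple random variables. Fix an interior point $m$ of $\D$. Then
\[
f(x)=2\tilde\rho\big(\tfrac12\delta_x+\tfrac12\delta_m\big)+2f\big(\tfrac{x+m}2\big)-f(m).
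\]
Since $f$ is continuous in the interior, (CC) shows that it is continuous on $\D$. Hence $\rho=J_f$ on $\X(\D)$. By Theorem~\ref{thm:jensen} and Proposition~\ref{prop:gamma}, each of (i) and (ii) holds exactly when $f$ is a polynomial of degree at most two.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:special}]
Let $x_0$ be the midpoint of $\D$, and let $-u$ be half its length. For the first three generators, the Taylor coefficients $a_j$ of $g(t)=f(x_0+tu)$ eventually have a constant sign, and $|a_j|^{1/j}\to|u|/x_0\in(0,1)$. By Theorem~\ref{thm:moment} and Proposition~\ref{prop:gamma}, there are $C,C',\delta>0$ such that
\[
I_{n,w}(J_f)\le\sum_{j\ge2}|a_j|\gamma_j(w)^n\le C(2+w)^n\sum_{j\ge2}e^{-\delta j-n/(6j)}\le C'(2+w)^ne^{-\sqrt{\delta n/3}}.
\]
For the last generator, $a_j=1/(j(j-1))$ for even $j\ge2$, and $a_j=0$ otherwise.

In all cases, take $k=2\lceil\sqrt n\rceil$ and $\theta=\pi/k$ in \eqref{eq:lower}. For large $n$, all terms of the sum have the same sign by \eqref{eq:coef}. Hence
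\[
I_{n,w}(J_f)\ge2^{-k}|a_k|(1+\lambda c^k)^n-\sup|f|\ge2^{-k}|a_k|\Big(2+w-\frac{\pi^2}k\Big)^n-\sup|f|,
\]
which gives the lower bound.
\end{proof}

\section{Proofs of results in Section~\ref{s:general}}\label{app:C}

We first show that one extra source pays for any amount of commonly observed randomness.

\begin{lemma}\label{le:mask}
Let $\rho:\X(\D)\to\R$ be bounded and satisfy (LI). Let $U_1,\dots,U_n$ be independent and uniform on $[0,1)$, and let $\xi$ be a random vector independent of them. Let $X\in\X(\D)$ be a function of $(\xi,U_1,\dots,U_n)$, and put $v(S)=\rho(\E[X\mid\xi,(U_i)_{i\in S}])$. Then
\[
|L_nv|\le M_n:=I_{n+1,w}(\rho)+\sup|\rho|.
\]
\end{lemma}

\begin{proof}
By (LI), we may assume that the space carries further independent uniform variables $U_1',\dots,U_n'$. Put $\G_i=\sigma(U_i+U_i'\bmod1)$ for $i\le n$, and $\G_{n+1}=\sigma(\xi,U_1',\dots,U_n')$. These sources are independent. For $S\subseteq[n]$, we have $\E[X\mid\G_S]=\E[X]$ and
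\[
\E[X\mid\G_{S\cup\{n+1\}}]=\E[X\mid\xi,(U_i)_{i\in S}].
\]
Hence $\hat v(T)=\rho_{T\cup\{n+1\}}(X)$ for all nonempty $T\subseteq[n]$. Now use \eqref{eq:L}.
\end{proof}

Next we smooth $\tilde\rho$ by operations that are compatible with Lemma~\ref{le:mask}. Fix a random vector $Z$ with a smooth density of compact support in the interior of $\D$. For $\eta\in(0,1)$, let $P_\eta\mu$ be the law of $(1-\eta)X+\eta Z$, where $X$ has law $\mu$ and is independent of $Z$.

\begin{lemma}\label{le:smooth}
Let $\tilde\rho$ be bounded and Borel measurable on $\mathcal M(\D)$, and let $\eta\in(0,1)$. There are a random law $\nu$ on $\D$ and smooth maps $\Psi:\D\to\ell^1$ and $\Gamma:\ell^1\to\R$, with bounded derivatives of every order, such that
\[
\E\big[\tilde\rho\big((1-\eta)P_\eta\mu+\eta\nu\big)\big]=\Gamma(\mu(\Psi))\qquad\text{for all }\mu\in\mathcal M(\D).
\]
\end{lemma}

\begin{proof}
Let $\kappa$ be the uniform law on $\D$. For $x\in\D$, the density $p(x,y)$ of $P_\eta\delta_x$ with respect to $\kappa$ is smooth in $(x,y)$, and its support in $y$ lies in the interior of $\D$. Expand it in a real Fourier series in $y$ on a cube containing $\D$. List the nonconstant sines and cosines as $e_1,e_2,\dots$, in order of increasing size of the frequency, and put $\bar e_m=e_m-\kappa(e_m)$. Since $p(x,\cdot)$ has $\kappa$-integral one,
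\[
p(x,y)=1+\sum_{m\ge1}\psi_m(x)\bar e_m(y),\qquad x,y\in\D.
\]
The function $\psi_m$ and each of its derivatives are $O(m^{-N})$ for every $N$, uniformly on $\D$. With $b_m=1/(4m^2)$, the map $\Psi=\big((1-\eta)\psi_m/(\eta b_m)\big)_{m\ge1}$ is therefore smooth into $\ell^1$, with bounded derivatives.

For a bounded sequence $z$, let $\kappa_z=(1+\eta\sum_mb_mz_m\bar e_m)\kappa$. Put $G(z)=\tilde\rho(\kappa_z)$ if $\kappa_z\ge0$, and $G(z)=0$ otherwise. The map $z\mapsto\kappa_z$ is continuous on each $[-N,N]^{\mathbb N}$ with the product topology, so $G$ is measurable. Let $V=(V_m)$ be i.i.d.\ with a smooth density supported in $[-1,1]$. Since $2\sum_mb_m<1$, the measure $\nu=(1+\sum_mb_mV_m\bar e_m)\kappa$ is a law. Moreover,
\[
(1-\eta)P_\eta\mu+\eta\nu=\kappa_{\mu(\Psi)+V}.
\]
Thus the required identity holds with $\Gamma(z)=\E[G(z+V)]$.

The total variation distance between product measures is at most the sum of the distances between their factors. Hence $\Gamma$ is Lipschitz on $\ell^1$. On sequences supported in $[N]$, it is the convolution of a bounded function with a smooth product density. Every partial derivative of order $j$ is thus bounded by a constant $C_j$ that does not depend on $N$. So the $j$th differential has norm at most $C_j$ with respect to the $\ell^1$ norm. All differentials are therefore Lipschitz on the finitely supported sequences. They extend by density to $\ell^1$, together with the Taylor formulas, and this proves the lemma.
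\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
As $\eta\to0$, the law $(1-\eta)P_\eta\mu_i+\eta\nu$ tends to $\mu_i$, uniformly in $\nu$. Hence we can fix $\eta$ in Lemma~\ref{le:smooth} so that $\Gamma(\mu_0(\Psi))\ne\Gamma(\mu_1(\Psi))$. By the mean value theorem, there is a mixture $\mu$ of $\mu_0$ and $\mu_1$ for which the smooth function
\[
\phi(x)=D\Gamma(\mu(\Psi))\,\Psi(x)
\]
satisfies $\mu_0(\phi)\ne\mu_1(\phi)$. So $\phi$ is not a polynomial of degree less than $k$. Choose an interior point $x_0$ and a vector $u$ with $x_0\pm u\in\D$ and $\partial_u^k\phi(x_0)\ne0$.

Let $\theta$ be a maximizer in \eqref{eq:gamma}, and let $Y_{S,\varphi}$ be as in \ref{app:B}. For $(p,t)\in[0,1]^2$, put
\[
F_{S,\varphi}(p,t)=\Gamma\big((1-p)\mu(\Psi)+p\,\E[\Psi(x_0+tY_{S,\varphi}u)]\big)
\]
and
\[
F(p,t)=\frac1{2\pi}\int_0^{2\pi}\sum_S(-1)^{|S|}\lambda^{n-|S|}F_{S,\varphi}(p,t)\,e^{-\ii k\varphi}\,\d\varphi.
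\]
We establish three facts about $F$.

First, $|F|\le M_n$. To see this, fix $p,t,\varphi$ and a realization of $\nu$. Let $X'$ be a sample from $\mu$ with probability $1-p$, and let it be $x_0+tY_{[n],\varphi}u$ otherwise. Let $X$ be a sample from $\nu$ with probability $\eta$, and let it be $(1-\eta)X'+\eta Z$ otherwise. Realize $\epsilon_i$ as a function of $U_i$, and put $Z$, the two samples and the two random choices, all independent, into $\xi$. Then $\E[X\mid\xi,(U_i)_{i\in S}]$ has law $(1-\eta)P_\eta\mu_S+\eta\nu$, where $\mu_S$ is the mixture of $\mu$ and the law of $x_0+tY_{S,\varphi}u$ with weights $1-p$ and $p$. Apply Lemma~\ref{le:mask}, average over $\nu$ using Lemma~\ref{le:smooth}, and integrate over $\varphi$.

Second, the derivatives of $F$ of any order $N$ are bounded by $C_N3^n$, with $C_N$ independent of $n$. This holds because $|Y_{S,\varphi}|\le1$ and $\sum_S\lambda^{n-|S|}\le3^n$.

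Third, $\partial_pF_{S,\varphi}(0,t)=\E[\phi(x_0+tY_{S,\varphi}u)]-\mu(\phi)$. Differentiating $k$ times in $t$ and using \eqref{eq:fourier} with $g(y)=y^k$ gives
\[
\partial_p\partial_t^kF(0,0)=2^{-k}\,\partial_u^k\phi(x_0)\,\gamma_k(w)^n.
\]

Fix $N>k+1$, and let $\delta=3^{-n/N}$. By the first two facts, the Taylor polynomial of $F$ of degree $N-1$ at the origin is bounded on $[0,\delta]^2$ by $M_n$ plus a constant. After rescaling to $[0,1]^2$, its coefficients are bounded by a constant multiple of its supremum. The third fact now yields
\[
3^{-(k+1)n/N}\gamma_k(w)^n\le C_N'(M_n+1),
\]
with $C_N'$ independent of $n$. For large $N$ we have $3^{-(k+1)/N}\gamma_k(w)>1$, and hence
\[
\liminf_nI_{n,w}(\rho)^{1/n}\ge3^{-(k+1)/N}\gamma_k(w).
\]
Letting $N\to\infty$ proves the main assertion. Statement (i) is the case $k=3$, and (ii) follows because $\gamma_k(w)\to2+w$.
\end{proof}

\section{Proofs of results in Section~\ref{s:homog}}\label{app:D}

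The analytic part of the argument concerns a function of one variable.

\begin{lemma}\label{le:analytic}
Let $1<r<1+\lambda$ and $C>0$. Let $g:[0,1]\to\R$ be continuous, and suppose that
\begin{equation}\label{eq:diff}
\Big|\sum_{j=0}^n\binom nj(-1)^{n-j}\lambda^jg(a+bq^j)\Big|\le Cr^n
\end{equation}
for all $n\ge0$, $q\in(0,1)$ and $a,b\ge0$ with $a+b\le1$. Then $g$ is real analytic on $(0,1)$. Moreover, $|g^{(j)}|\le C_j$ on $(0,1/2]$, where $C_j$ depends only on $j,C,r$ and $\lambda$.
\end{lemma}

\begin{proof}
All constants below depend only on $C,r$ and $\lambda$. Fix $a\in[0,1)$, and put $G_a(y)=g(a+(1-a)e^{-y})$ for $y\ge0$. For $h>0$, let $\Delta G(y)=\lambda G(y+h)-G(y)$. By \eqref{eq:diff}, $|\Delta^nG_a|\le Cr^n$ for all $n\ge0$. For small $|z|$, Euler's transformation of series gives
\[
\Phi_h(y,z):=\sum_{j\ge0}z^jG_a(y+jh)=\sum_{n\ge0}\frac{\lambda z^n}{(\lambda-z)^{n+1}}\Delta^nG_a(y).
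\]
Indeed, both sides are Neumann series for $(1-z(1+\Delta)/\lambda)^{-1}G_a$. The first series converges in the unit disc. The second converges in the disc $\{r|z|<|\lambda-z|\}$, which contains $0$ and $-1$. Hence $\Phi_h(y,\cdot)$ is holomorphic on the union $O$ of the two discs. It is bounded on compact subsets of $O$, uniformly in $a,h$ and $y$.

For $\operatorname{Re}\zeta>0$, the Laplace transform of $G_a$ satisfies
\begin{equation}\label{eq:laplace}
\mathcal LG_a(\zeta)=\int_0^he^{-\zeta y}\,\Phi_h(y,e^{-\zeta h})\,\d y.
\end{equation}
If $|\zeta|=\pi$ and $\operatorname{Re}\zeta\ge0$, then $e^{-\zeta}\in O$. So there is $\beta\in(0,1)$ such that $\zeta\mapsto e^{-\zeta}$ maps
\[
N=\big\{\zeta:\ \big||\zeta|-\pi\big|<\beta,\ |\arg\zeta|<\pi/2+\beta\big\}
\]
into a compact subset of $O$. Then \eqref{eq:laplace} extends $\mathcal LG_a$ to $h^{-1}N$, with a uniform bound on $|\zeta\,\mathcal LG_a(\zeta)|$. Any nonempty intersection of two sets $h^{-1}N$ is connected and meets the right half-plane. The extensions therefore agree, and together they cover the sector $|\arg\zeta|<\pi/2+\beta$.

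We use the analytic representation theorem \citep[Theorem~2.6.1]{ABHN11}: if $\zeta\,\mathcal LG(\zeta)$ has a bounded holomorphic extension to this sector, then $G$ has a bounded holomorphic extension to $|\arg y|<\beta/2$. The extension is given by the inversion integral, so its bound depends only on $\beta$ and the first bound. Taking $a=0$ shows that $g$ is real analytic on $(0,1)$.

Choose $y_0$ so that the half-strip $\Sigma=\{\operatorname{Re}y>y_0,\ |\operatorname{Im}y|<2\pi\}$ lies in the sector $|\arg y|<\beta/2$. Let $a\in(0,1/2]$. Since $g$ is holomorphic near $a$, the formula $G_a(y)=g(a+(1-a)e^{-y})$ holds for $y\in\Sigma$ with large real part. By the identity theorem, $G_a(y+2\pi\ii)=G_a(y)$ whenever both points are in $\Sigma$. Thus the germ of $g$ at $a$ extends holomorphically to the disc of radius $(1-a)e^{-y_0}$ about $a$, with a uniform bound. Cauchy's estimates complete the proof.
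\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:homog}]
(ii)$\Rightarrow$(i): Let $m_j$ denote the $j$th central moment, $j\ge2$. The function $t\mapsto\rho(tX)=t^\alpha\rho(X)$ is a polynomial in $t>0$. Hence $\rho$ is a linear combination of products $m_{j_1}\cdots m_{j_l}$ with $j_1+\dots+j_l=\alpha$. If $\rho\ne0$, this forces $\alpha\in\{2,3,\dots\}$.

Take $l$ independent copies of $X-\E[X]$ together with its sources, and merge the $l$ copies of $\G_i$ into one source. The value of $m_{j_1}\cdots m_{j_l}$ at $\E[X\mid\G_S]$ is then the set function of Theorem~\ref{thm:moment} with $k=\alpha$, in which the copies occur $j_1,\dots,j_l$ times. Thus $I_{n,w}(\rho)=O(\gamma_\alpha(w)^n)$, and (i) follows from Proposition~\ref{prop:gamma}.

(i)$\Rightarrow$(ii): Choose $C>0$ and $r\in(1,2+w)$ such that $M_n\le Cr^n$ for all $n\ge0$, with $M_n$ as in Lemma~\ref{le:mask}. By Theorem~\ref{thm:general}, there is $k\ge2$ such that $\tilde\rho$ depends only on the first $k$ moments on $\mathcal M([-1,1])$. Let $\mathcal K\subset\R^{k-1}$ be the set of vectors $(m_2,\dots,m_k)$ of centered laws on $[-1,1]$. It is compact and convex, it contains $0$, and perturbing the uniform law shows that it has nonempty interior. On centered laws, $\tilde\rho=F(m_2,\dots,m_k)$ for some $F:\mathcal K\to\R$. By (CC) and compactness, $F$ is continuous.

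Let $\nu,\nu'$ be centered laws on $[-1,1]$, and let $s\in\{0,1/2\}$. We claim that
\[
g(t)=\tilde\rho\big(s\nu'+(1-s)((1-t)\delta_0+t\nu)\big)
\]
satisfies \eqref{eq:diff}. Let $R\subseteq[n]$ contain each index independently with probability $1-q$. Let $U_0$ be uniform on $[0,1)$, and let $Q_\nu$ be the quantile function of $\nu$. Define $X$ by a random choice among four cases:
\begin{itemize}
\item with probability $s$, it is a sample from $\nu'$;
\item with probability $(1-s)a$, it is a sample from $\nu$;
\item with probability $(1-s)b$, it is $Q_\nu(U_0+\sum_{i\in R}U_i\bmod1)$;
\item otherwise, it is $0$.
\end{itemize}
Put $R$, $U_0$, the samples and the choice, all independent, into $\xi$. In the third case, $\E[X\mid\xi,(U_i)_{i\in S}]$ equals $X$ if $R\subseteq S$, and it equals $0$ otherwise. Since $\p(R\subseteq S)=q^{n-|S|}$, the set function in Lemma~\ref{le:mask} is $v(S)=g(a+bq^{n-|S|})$. This proves the claim.

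Apply Lemma~\ref{le:analytic} with $s=1/2$. For all $m,u\in\frac12\mathcal K$, the function $t\mapsto F(m+tu)$ is smooth on $(0,1/2]$, with $j$th derivative bounded by $C_j$. Every interior point of $\frac12\mathcal K$ has the form $m+tu$ with $m\in\frac12\mathcal K$ and small $t>0$. Hence the distributional derivative $\partial_u^jF$ is bounded on this interior for every $u\in\frac12\mathcal K$. The operators $\partial_u^j$ span all partial derivatives of order $j$. So $F$ is smooth in the interior of $\frac12\mathcal K$, with bounded derivatives of every order. By convexity of this set, the derivatives extend continuously to its boundary, and Taylor's formula holds at $0$.

Let $P$ be the Taylor polynomial of $F$ at $0$ of degree $\lceil\alpha\rceil$. For $m\in\frac12\mathcal K$ and $t\in(0,1]$, the point $m(t)=(t^2m_2,\dots,t^km_k)$ also lies in $\frac12\mathcal K$. By (HDA),
\[
t^\alpha F(m)=F(m(t))=P(m(t))+o(t^\alpha)\qquad\text{as }t\downarrow0.
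\]
Thus $F(m)$ is the coefficient of $t^\alpha$ in $P(m(t))$, understood as $0$ if $\alpha$ is not an integer. This coefficient is a polynomial $P_\alpha(m)$, and it satisfies $P_\alpha(m(t))=t^\alpha P_\alpha(m)$.

Finally, let $m\in\mathcal K$. By Lemma~\ref{le:analytic} with $s=0$, the function $t\mapsto F(tm)$ is analytic on $(0,1)$. It agrees with $P_\alpha(tm)$ for $t\le1/2$, and hence on $[0,1]$. So $F=P_\alpha$ on $\mathcal K$. Conditions (LocI) and (HDA) extend the identity $\rho=P_\alpha(m_2,\dots,m_k)$ to all of $L^\infty$.
\end{proof}

\end{document}
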